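# Rounding Turns Zero Forcing into Negative Ridge Regression: The Exact Limit of Floating-Point Normal Equations for Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical analyses of floating-point matrix computations usually postulate that rounding errors are independent and centered. In this paper, we analyze the complete zero-forcing (ZF) detector in deterministic round-to-nearest arithmetic, with no such postulate. The channel is a real $m\times n$ standard Gaussian matrix, inner products are accumulated sequentially, and the normal equations are solved by the inner-product form of Cholesky factorization. For unit roundoff $u$, we take the limit $mu\to\theta\in(0,\infty)$ and $n/m\to\alpha\in(0,1)$. We find a sharp threshold $\alpha_*(\theta)<1$ above which the factorization breaks down, although the exact problem is well conditioned. Below it, all rounding errors together act as a deterministic negative diagonal loading, given by an explicit system of integral equations. For bounded i.i.d. symbols and Gaussian noise, this yields the exact limiting signal-to-interference-plus-noise ratio (SINR). Summing only the $2n$ sums of squares pairwise removes the whole asymptotic loss.

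**Index Terms:** Cholesky factorization, floating-point arithmetic, random matrices, rounding error analysis, zero-forcing detection.

## I. Introduction

The designer of a large multi-antenna receiver needs to know how a detector performs at a given word length. Classical error analysis answers this only at generous precision. For the normal equations of an $m\times n$ Gaussian matrix with $n$ proportional to $m$, it bounds the relative backward error by a multiple of $m^2u$ [1], and is silent once $m$ reaches $u^{-1/2}$. Fang et al. [2] derived achievable rates for ZF detection from worst-case bounds.

Sharper predictions come from treating rounding errors as random. Higham and Mary [3], [4] obtained square-root improvements in this way. Osinsky et al. [5] estimated the error of the Cholesky-based detector under independent errors. Tropp [6] studied Cholesky factorization under stochastic rounding, and Sao et al. [7] computed second moments for summation trees under conditionally unbiased rounding. Our starting point is the work of Fang and Chen [8]. Motivated by ZF detection, they computed error variances for matrix products, triangular systems and LU factorization of Wishart matrices, treating each step separately and assuming independent centered errors.

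Round to nearest is deterministic, so such assumptions need justification. The justifications we know concern scalar operations or a fixed dimension with growing precision [9]–[11]. The assumptions are also known to fail for long sums of positive terms [3], [7], [12], and a failure for a sum of squares is reported in [8]. The ZF detector contains $2n$ such sums, whose results enter every later operation.

We determine the behavior of the detector when $m$ is of order $1/u$, which is $256$ for bfloat16 and $2048$ for fp16. At this scale, independent errors would give a vanishing relative error of order $\sqrt m\,u$ [5]. The true error is of order one and has a deterministic description. Our contributions, for real i.i.d. Gaussian channels and the algorithm specified in Section IV, are as follows.

- **Exact backward error and breakdown threshold.** Below an explicit load $\alpha_*(\theta)$, the backward error is a deterministic negative diagonal matrix, up to a remainder that is negligible in spectral norm. Above that load, the factorization breaks down with probability tending to one.
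- **Exact performance of the whole detector.** For bounded i.i.d. symbols and Gaussian noise, the computed output is asymptotically a ridge estimator with negative penalties. We obtain its limiting SINR and its binary error rate, which has an error floor.
- **A cheap remedy.** The loss comes entirely from $O(mn)$ of the $O(mn^2)$ additions. Reordering them restores the limiting performance of exact ZF.

*Organization:* Section II fixes the model. Section III treats inner products and Gram matrices. Section IV treats Cholesky factorization and ZF detection. Section V discusses the results and Section VI concludes. The longer proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The columns of $H$ are $h_1,\dots,h_n$, and $H_k$ consists of the first $k$ of them. The $j$th coordinate vector is $e_j$, and $\gamma$ is a standard normal variable. Positive constants $c,C$ do not depend on $m$. We write $o_P(a)$ for a quantity whose ratio to $a$ tends to zero in probability.

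## II. Floating-Point Arithmetic Model

**Model 1 (Arithmetic).** Floats are binary numbers with $t$ significand bits and unbounded exponent, and $u=2^{-t}$. Every input and every operation is rounded by the map $\mathrm{fl}$ to the nearest float, with ties to even. Inner products are computed by
$$s_0=0,\qquad s_i=\mathrm{fl}\big(s_{i-1}+\mathrm{fl}(x_iy_i)\big),$$
and the final value is written $\langle x,y\rangle_{\rm fl}$.

**Model 2 (Data and scaling).** The matrix $H\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1)$ entries, and $m,n,t\to\infty$ with
$$mu\to\theta\in(0,\infty),\qquad n/m\to\alpha\in(0,1).$$

A *binade* is a range $2^e\le|s|<2^{e+1}$. The spacing of floats in it is $\mathrm{ulp}(s)=2^{e+1}u$. Let $[p]_\eta$ be the multiple of $\eta$ nearest to $p$, with $[p]_0=p$, and put
$$\psi(p)=\mathrm{fl}(p)-p,\qquad \psi_\eta(p)=[p]_\eta-p.$$
An addition of a float $p$ to $s$ that stays in one binade increases $s$ by $[p]_{\mathrm{ulp}(s)}$. Ties go to the even or to the odd multiples, according to the last bit of $s$.

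## III. General Rounding Error Analysis for Random Matrices

We first collect the tools used later. The mean increment of an accumulator that receives a Gaussian square is
$$\Phi(\eta,v)=\mathbb E\,[v\gamma^2]_\eta .$$

**Lemma 1 (Elementary properties of rounding).**

(a) $|\int_I\psi|\le u^2A^2$ for every interval $I\subset[-A,A]$.

(b) If a finite measure $\mu$ has a density that is nonincreasing in $|p|$ on each half-line, then
$$\int\big([p+\epsilon]_\eta-[p-\epsilon]_\eta\big)\,d\mu\le8\epsilon\,\mu(\mathbb R).$$

(c) For $\eta,v>0$,
$$\Phi(\eta,v)=\frac1\pi\int_0^{\pi/2}\frac{\eta\,d\vartheta}{\sinh\big(\eta/(4v\cos^2\vartheta)\big)}.\tag{1}$$
Hence $0<\Phi(\eta,v)=v\Phi(\eta/v,1)<v$. Moreover, $\Phi$ decreases in $\eta$ and is uniformly Lipschitz in $v$.

(d) Let $\eta(\cdot)$ be nondecreasing. If $Y_i(\tau)=\int_0^\tau\Phi(\eta(Y_i+\epsilon_i),v_i)$ for $i=1,2$, where the functions $\epsilon_i$ are bounded by $\epsilon$, then
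$$|Y_1(\tau)-Y_2(\tau)|\le2\epsilon+C\int_0^\tau|v_1-v_2|.$$

*Proof:* (a) The integral between consecutive floats is zero.

(b) If $\eta\le4\epsilon$, the integrand is at most $6\epsilon$. Otherwise it equals $\eta$ on intervals of length $2\epsilon$ around the points $(j+\frac12)\eta$. Compare each with the adjacent interval of length $\eta/4$ on the side of the origin.

(c) In polar coordinates, $v\gamma^2$ is conditionally exponential with mean $2v\cos^2\vartheta$. Summing its tail probabilities at the points $(j+\frac12)\eta$ gives (1). The rest follows because $y/\sinh y$ decreases from $1$ and $y\,(y/\sinh y)'$ is bounded.

(d) Whenever $|Y_1-Y_2|>2\epsilon$, its derivative is at most $C|v_1-v_2|$ by (c). ∎

**Lemma 2 (Gaussian Hölder inequality [13, Theorem 1]).** If a centered Gaussian vector $(X_i)$ has covariance $T\preceq p\,\mathrm{diag}(T)$, then $\mathbb E\prod_if_i(X_i)\le\prod_i(\mathbb Ef_i(X_i)^p)^{1/p}$ for all measurable $f_i\ge0$.

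**Lemma 3 (Gordon's inequality, in the form of [14]).** Let $b$ be continuous on the unit sphere of $\mathbb R^n$, and let $g\in\mathbb R^m$ and $g'\in\mathbb R^n$ be independent standard Gaussian vectors. Then
$$\mathbb P\Big(\min_{\|x\|=1}\big(\|Hx\|-b(x)\big)<0\Big)\le2\,\mathbb P\Big(\min_{\|x\|=1}\big(\|g\|+g'^Tx-b(x)\big)\le0\Big).$$

**Lemma 4 (A case of van der Corput's third derivative test [15, Theorem 5.11]).** If $j$ runs over consecutive integers with $j+a\in[N,4N]$, where $N\ge1$, and $|\xi|\ge1$, then
$$\Big|\sum_j(j+a)^{i\xi}\Big|\le C\big(N^{1/2}|\xi|^{1/6}+N|\xi|^{-1/6}\big).$$

We also use the Azuma and Hanson–Wright inequalities and Gaussian concentration.

### A. Rounding Error Analysis for Sums of Squares

From now on, let $\eta(x)=2^{\lfloor\log_2(\theta x)\rfloor+1}$ and $\eta(0)=0$. When $\theta=mu$, this is $\mathrm{ulp}(mx)$. For a positive piecewise continuous function $v$, define $\Lambda_v$ by
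$$\Lambda_v(\tau)=\int_0^\tau\Phi\big(\eta(\Lambda_v(y)),v(y)\big)\,dy.\tag{2}$$
Lemma 1(d) gives uniqueness and convergence of the Euler approximations. Their limit is strictly increasing, so it spends no time at the jumps of $\eta$ and solves (2).

Lemma 7 below shows that $m\Lambda_v$ tracks a computed sum of Gaussian squares with variance profile $v$. For $v\equiv1$, set
$$G=G(\theta)=\Lambda_1(1)\in(0,1).$$

### B. Rounding Error Analysis for Gram Matrices

**Theorem 1 (Gram matrices).** Under Models 1 and 2, the matrix $\hat A$ with entries $\hat a_{ij}=\langle\mathrm{fl}(h_i),\mathrm{fl}(h_j)\rangle_{\rm fl}$ satisfies
$$\big\|\hat A-H^TH+(1-G)\,mI\big\|=o_P(m).$$

*Proof:* See Appendix E. ∎

Independent centered errors would give this statement with $G=1$. The bias arises because the density of $\gamma^2$ is decreasing, so its rounding is downward on average.

## IV. Specific Rounding Error Analysis for Wishart Matrices

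The ZF detector solves $H^THx=H^Tz$. After forming $\hat A$, it computes an upper triangular factor $\hat R$ by the inner-product form of Cholesky factorization [1, Chapter 10]:
$$\hat s_{ij}=\big\langle(\hat r_{li})_{l<i},(\hat r_{lj})_{l<i}\big\rangle_{\rm fl},\qquad
\hat r_{ij}=\mathrm{fl}\Big(\frac{\mathrm{fl}(\hat a_{ij}-\hat s_{ij})}{\hat r_{ii}}\Big)\ \ (i<j),\qquad
\hat r_{jj}=\mathrm{fl}\Big(\sqrt{\mathrm{fl}(\hat a_{jj}-\hat s_{jj})}\Big).\tag{3}$$
The factorization *breaks down* at the first $j$ with $\hat a_{jj}\le\hat s_{jj}$.

The detector then forms $\hat c_j=\langle\mathrm{fl}(h_j),\mathrm{fl}(z)\rangle_{\rm fl}$ and solves $\hat R^Ty=\hat c$ and $\hat Rx=\hat y$ by substitution. As in (3), each unknown comes from an inner product, a subtraction and a division. The inner product is accumulated in the order in which the unknowns were computed. The output is $\hat x$.

### A. Rounding Error Analysis for Cholesky Factorization

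The limit is described by the following system for a positive continuous function $v$:
$$\begin{aligned}
w(\tau)&=1-\int_0^\tau v, & d(\tau)&=G-\Lambda_v(\tau)-w(\tau),\\
\chi(\tau)&=\int_0^\tau\frac{w(\tau)^2\,dy}{(w(\tau)+d(y))^2},\quad & v(\tau)&=\frac{w(\tau)^2}{(w(\tau)+d(\tau))\,(1-\chi(\tau))}.
\end{aligned}\tag{4}$$
Here $v(i/m)$ will be the variance of the off-diagonal entries in row $i$ of $\hat R$, and $m\,d(i/m)$ the backward error in the $i$th diagonal entry. The variances determine the rounding bias, which in turn changes the later variances.

**Lemma 5 (The limiting system).** System (4) has a unique maximal solution subject to $w>1-G$ and $\chi<1$. It is defined on an interval $[0,\alpha_*)$, where $\alpha_*=\alpha_*(\theta)<1$. The function $d$ is negative and increasing, $\limsup_{\tau\uparrow\alpha_*}\chi(\tau)=1$, and
$$\big(1-\sqrt{1-G}\big)^2\le\alpha_*\le\frac{G^2}{1-G}.\tag{5}$$

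*Proof:* See Appendix A. ∎

For $\alpha<\alpha_*$, write $d_j=d(j/m)$ and $D=\mathrm{diag}(d_1,\dots,d_n)$.

**Theorem 2 (Cholesky factorization).** Assume Models 1 and 2, and let $\hat R$ be computed by (3).

(a) If $\alpha<\alpha_*$, the factorization completes with probability tending to one, and
$$\big\|\hat R^T\hat R-H^TH-mD\big\|=o_P(m).$$

(b) If $\alpha>\alpha_*$, it breaks down with probability tending to one, at step $\alpha_*m+o_P(m)$.

*Proof:* See Appendices B–E. ∎

The main difficulty lies off the diagonal. Each entry there collects about $m$ errors of size $m^{-1/2}$, so a bias of only $1/m$ per operation could create an eigenvalue of order $m$. Appendices C and D show that the total bias is smaller by a power of $m$, although each operand depends on earlier rounding errors.

### B. Rounding Error Analysis for ZF Detection

Let $z=Hx+\sigma\sqrt m\,\zeta$, where $\sigma>0$ is fixed and $\zeta$ is standard Gaussian. The symbols $x_j$ are i.i.d. from a fixed bounded law with mean $0$ and variance $1$, and $H,x,\zeta$ are independent. Exact ZF has limiting SINR $(1-\alpha)/\sigma^2$.

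**Theorem 3 (ZF detection).** Assume Models 1 and 2, the signal model above, and $\alpha<\alpha_*$. Then
$$\big\|\hat x-(H^TH+mD)^{-1}H^Tz\big\|=o_P(\sqrt n).\tag{6}$$
Put $w=w(\alpha)$ and
$$\mathrm{SINR}=\frac{1-\chi(\alpha)}{\sigma^2+\displaystyle\int_0^\alpha\frac{d(y)^2}{(w+d(y))^2}\,dy}.\tag{7}$$
For an independent uniformly chosen user $j$, the pair $\big(x_j,\ (1+d_j/w)\hat x_j-x_j\big)$ converges in law to a symbol and an independent $\mathcal N(0,1/\mathrm{SINR})$ variable. In particular, for symbols $\pm1$, the expected bit error rate of $\mathrm{sign}(\hat x)$ tends to $\mathbb P(\gamma>\sqrt{\mathrm{SINR}})$.

*Proof:* See Appendix F. ∎

Users have different gains but the same SINR. Since $d<0$, we have $\chi(\alpha)>\alpha$, and (7) stays bounded as $\sigma\to0$.

**Corollary 1 (Removing the loss).** Make either of the following changes.

(i) Compute the sums of squares $\hat a_{jj}$ and $\hat s_{jj}$ by pairwise summation, in the same precision.

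(ii) Keep the algorithm and let $mu\to0$.

Then the conclusions of Theorems 2(a) and 3 hold for every $\alpha\in(0,1)$, with $D=0$ and $\mathrm{SINR}=(1-\alpha)/\sigma^2$.

*Proof:* Pairwise summation of nonnegative terms has relative error $O(u\log m)$. Thus in case (i), Lemma 7(b) holds with $\Phi(\eta,v)$ replaced by $v$. In case (ii), the same replacement is valid in the limit, because $|\Phi(\eta,v)-v|\le\eta/2$.

System (4) then has $G=1$, $v=1$, $d=0$, $w=1-\tau$ and $\chi=\tau$, and the proof of Lemma 6 applies unchanged. The other estimates use only $m^{-4}\le u\le C/m$. For $u<m^{-4}$, the classical bounds [1] suffice. ∎

## V. Discussion

**Word length.** By Corollary 1, the standard algorithm is asymptotically lossless if $t-\log_2m\to\infty$. If $t-\log_2m$ has a finite limit, Theorems 2 and 3 give the loss exactly.

**More antennas can mean fewer users.** Formula (1) gives $\Phi(\eta,1)\le\eta/(2\sinh(\eta/4))$. Hence $\Lambda_1'=O(\theta^{-2}\log\theta)$ once $\theta\Lambda_1\ge8\log\theta$, and $G=O(\theta^{-1}\log\theta)$ as $\theta\to\infty$. The number of users at breakdown is asymptotic to $\theta\alpha_*(\theta)/u$. By (5), $\theta\alpha_*(\theta)=O(\theta^{-1}\log^2\theta)$, which tends to zero.

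**Scope.** The results are limit theorems. We have not run simulations, and the proofs give no useful rate at practical sizes. We do not treat $\alpha=\alpha_*$, complex or correlated channels, blocked algorithms, or LU factorization.

## VI. Conclusions

For real Gaussian channels with $m$ of order $1/u$, we have found the limit of the sequential Cholesky-based ZF detector under deterministic rounding to nearest. Errors off the diagonal cancel, while errors on the diagonal produce a deterministic negative loading. This loading determines the breakdown threshold and the SINR, and pairwise summation of the diagonal removes it.

## Appendix A: Proof of Lemma 5 and the Loaded Wishart Matrix

We have $d(0)=G-1$ and $d'=v-\Phi>0$ almost everywhere. So $w(\tau)+d(y)\ge w(\tau)-(1-G)$. While this quantity and $1-\chi$ stay away from zero, Lemma 1(d) shows that replacing $v$ by $\tilde v$ changes the right side of the last equation in (4) by at most $C\int_0^\tau|v-\tilde v|$. Picard iteration gives a unique maximal solution.

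By (4), the derivative of $1/w-1-\int_0^\tau(w+d(y))^{-1}dy$ is $v(1-\chi)/w^2-1/(w+d)=0$. Consequently the function
$$\Psi_\tau(x)=x-1+\int_0^\tau\frac{x\,dy}{x+d(y)}$$
satisfies
$$\Psi_\tau(w)=0,\qquad\Psi_\tau'(w)=1+\int_0^\tau\frac{d(y)\,dy}{(w+d(y))^2}=\frac{1-\chi}{w}.\tag{8}$$

As long as $d\le0$, (8) gives $v\ge w/(w+d)\ge1$. With $1-w$ as the time variable, $\Lambda_v$ then has speed $\Phi(\eta/v,1)\ge\Phi(\eta,1)$. Hence $\Lambda_v\ge\Lambda_1(1-w)$, and
$$d\le-\int_{1-w}^1(1-\Lambda_1')\le-\int_G^1(1-\Lambda_1')=-c<0.$$
By continuity this holds throughout. Thus $\chi\ge\tau/(1-c)^2$, and $\alpha_*<1$.

Since $d(y)\le G-1+Cy$ near zero, the bound $\chi<1$ keeps $w-(1-G)$ away from zero. If $\chi$ also stayed away from $1$, the solution would extend past $\alpha_*$. So $\limsup\chi=1$.

For (5), use $\int_0^\tau w/(w+d(y))\,dy=1-w$ in three ways.

- Since $w(\tau)+d(y)\le w(y)+d(y)\le G$, we get $\tau w/G\le1-w$. With $w>1-G$, this is the upper bound.
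- We have $\chi\le w(1-w)/(w-1+G)$. Letting $\chi\to1$ gives $w(\alpha_*-)^2\le1-G$.
- Cauchy–Schwarz gives $(1-w)^2\le\tau\chi\le\tau$, and the lower bound follows. ∎

For $\alpha<\alpha_*$, let $D_k$ be the leading block of $D$, and define
$$M_k=H_k^TH_k/m+D_k,\qquad\Pi_k=I-H_kM_k^{-1}H_k^T/m,\qquad\omega=w^2/(1-\chi).$$

**Lemma 6.** With probability tending to one, $M_n\succeq cI$, and the following hold up to $o(1)$, uniformly in $j\le k\le n$, with $w,\omega$ evaluated at $k/m$:
$$\frac{\mathrm{tr}\,\Pi_k}m=w,\qquad\frac{\mathrm{tr}\,\Pi_k^2}m=\omega,\qquad(M_k^{-1})_{jj}=\frac1{w+d_j},\qquad\frac{\|H_kM_k^{-1}e_j\|^2}m=\frac\omega{(w+d_j)^2}.$$

*Proof:* By (8), choose $w'\in(1-G,w(\alpha))$ with $\Psi_\alpha(w')<0$. Apply Lemma 3 with $b(x)^2=m(c-x^TDx)$, and use
$$(a-y)_+^2\ge w'a^2-\frac{w'y^2}{1-w'},\qquad a=\frac{\|g\|}{\sqrt m},\quad y=-\frac{g'^Tx}{\sqrt m}.$$
It suffices that $D+(w'a^2-c)I-\frac{w'}{1-w'}g'g'^T/m$ be positive definite. This holds when
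$$\frac1m\sum_j\frac{w'g_j'^2}{w'a^2-c+d_j}<1-w',$$
which has probability tending to one for small $c$. Hence $M_n\succeq cI$.

The rest is the usual leave-one-out argument [16]. Drop the index $k$, and let $\Pi^{(j)}$ be formed without column $j$. It differs from $\Pi$ by a bounded matrix of rank one. Block inversion gives
$$1/(M^{-1})_{jj}=d_j+h_j^T\Pi^{(j)}h_j/m,\qquad HM^{-1}e_j=(M^{-1})_{jj}\,\Pi^{(j)}h_j.\tag{9}$$
Hanson–Wright yields the last two claims with $\tilde w=\mathrm{tr}\,\Pi/m$ and $\tilde\omega=\mathrm{tr}\,\Pi^2/m$ in place of $w,\omega$. It also yields $\tilde w+d_1\ge c$.

Now $\mathrm{tr}\,\Pi=m-k+\mathrm{tr}(M^{-1}D)$ and $\Pi^2=\Pi-HM^{-1}DM^{-1}H^T/m$. With $\Psi=\Psi_{k/m}$, these give
$$\Psi(\tilde w)=o(1),\qquad\tilde\omega\,\Psi'(\tilde w)=\tilde w+o(1).$$
Since $\tilde\omega\le C$, we get $\Psi'(\tilde w)\ge c$. Since $d\le0$, $\Psi$ is convex, so $\Psi'\ge c$ between $w$ and $\tilde w$. By (8), $\tilde w=w+o(1)$ and $\tilde\omega=\omega+o(1)$. ∎

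## Appendix B: A Guarded Factorization

Fix $\alpha<\alpha_*$, put $\kappa=1/400$, and let $\delta>0$ be a sufficiently small absolute constant. A quantity is *negligible* if it is $O(m^{-a})$ for every $a$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le m^{C\delta}Y$ w.o.p. A constant multiplying $\delta$ in an exponent is always absolute. All estimates are uniform in the indices.

Choose $c_0>0$ such that $w+d\ge4c_0$ on $[0,\alpha]$ and, with probability tending to one, the spectra of $M_n$ and $H^TH/m$ lie in $[4c_0,1/(4c_0)]$.

We add two guards to (3), and show in Appendix E that they are never active. For $g,g'\in\mathbb R^m$, define recursively
$$A(g,g')=\langle\mathrm{fl}(g),\mathrm{fl}(g')\rangle_{\rm fl},\qquad s_k(g,g')=\big\langle(r_l(g))_{l\le k},(r_l(g'))_{l\le k}\big\rangle_{\rm fl},$$
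together with the following.

- $S_k(g,g')$ is $A-s_k$, clipped to the interval of radius $m^\delta$ around $g^Tg'-\sum_{l\le k}r_l(g)r_l(g')$.
- $\rho_k(g)$ is $\mathrm{fl}\big(\sqrt{\mathrm{fl}(A(g,g)-s_k(g,g))_+}\big)$, clipped to $[\sqrt{c_0m},\sqrt{m/c_0}]$.
- $r_{k+1}(g)=\mathrm{fl}\big(\mathrm{fl}(S_k(h_{k+1},g))/\rho_k(h_{k+1})\big)$.

Let $R$ be upper triangular with $R_{ij}=r_i(h_j)$ for $i<j$ and $R_{jj}=\rho_{j-1}(h_j)$. Let $R_k$ be its leading block, and put
$$Q_k=H_kR_k^{-1}=(q_1,\dots,q_k),\qquad P_k=I-Q_kQ_k^T.$$

Let $\mathcal F_k=\sigma(h_1,\dots,h_k)$. Let $\Omega_k\in\mathcal F_k$ be the event that the spectra of $R_k^TR_k/m$ and $H_k^TH_k/m$ lie in $[c_0,1/c_0]$. These events decrease in $k$. On $\Omega_k$, the singular values of $Q_k$ lie in $[c,C]$. The symmetric matrix $P_k$ is always the identity on a subspace of dimension $m-k\ge cm$.

Vectors are *fresh* at stage $k$ if they are independent standard Gaussian vectors independent of $\mathcal F_k$. A w.o.p. statement "on $\Omega_k$" means that its failure, intersected with $\Omega_k$, has negligible probability.

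Let $\tilde v$ be the step function equal to $\|q_l\|^2$ on $((l-1)/m,l/m]$. Let $\Lambda^{(m)}$ be defined by (2) with $mu$ in place of $\theta$.

**Lemma 7.** On $\Omega_k$, the following hold for fresh $g,g'$ and $l\le k$.

(a) The vector $\varepsilon_k(g)=(r_i(g))_{i\le k}-Q_k^Tg$ has norm $\prec1$. Moreover,
$$\sum_{i\le k}r_i(g)r_i(g')-g^TQ_kQ_k^Tg'\prec1,\qquad S_k(g,g')-g^TP_kg'\prec1,\qquad r_l(g)-q_l^Tg\prec m^{-1/2}.$$

(b) Up to errors $O_\prec(m^{-1/2})$,
$$\frac{A(g,g)}m=\Lambda^{(m)}_1(1),\qquad\frac{s_k(g,g)}m=\Lambda^{(m)}_{\tilde v}(k/m),\qquad\frac1m\sum_{i\le k}r_i(g)^2=\int_0^{k/m}\tilde v.$$

*Proof:* (a) By the guard, entry $i$ of $R_k^T(r_l(g))_{l\le k}-H_k^Tg$ is at most $m^\delta+3uR_{ii}|r_i(g)|$ in modulus. Since $\|R_k^{-1}\|\le C/\sqrt m$, this bounds $\varepsilon_k(g)$. That vector is independent of $g'$ given $\mathcal F_k$, so $\varepsilon_k(g)^TQ_k^Tg'\prec1$. The first two estimates follow. For the third, compare the definition of $r_l(g)$ with
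$$R_{ll}\,q_l=P_{l-1}h_l-Q_{l-1}\varepsilon_{l-1}(h_l).$$

(b) Fix a spacing $\eta\ge0$ and an interval $I$ of indices. By (a), $[\mathrm{fl}(r_l(g)^2)]_\eta$ lies between the two values $[(q_l^Tg)^2\pm\epsilon]_\eta$, where $\epsilon=m^{C\delta-1/2}$. Given $\mathcal F_k$, these have mean $\Phi(\eta,\|q_l\|^2)+O(\epsilon)$ by Lemma 1(b). They are uniformly subexponential, because $|[p]_\eta|\le2|p|$. Lemma 2 with a constant exponent and Chernoff's bound give
$$\sum_{l\in I}\Big([\mathrm{fl}(r_l(g)^2)]_\eta-\Phi(\eta,\|q_l\|^2)\Big)\prec\sqrt m.$$
The case $\eta=0$ gives the third claim.

The computed sum is nondecreasing. It therefore visits each of the $O(\log m)$ relevant binades above $1$ during one interval of indices. Below $1$, we may use $\eta=0$ at a cost $\prec u$ per step. Summing over these intervals gives, for all $l\le k$,
$$s_l=\sum_{i\le l}\Phi\big(\mathrm{ulp}(s_{i-1}),\|q_i\|^2\big)+O_\prec(\sqrt m).$$
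Lemma 1(d) gives the second claim. The first is the same argument applied to the coordinates of $g$. ∎

We record two consequences on $\Omega_k$. By (a), w.o.p. $|r_l(g)|\le\log m$, and the exact partial sums of $r_l(g)r_l(g')$ are at most $\sqrt m\log m$. Since $(1+u)^m\le C$, it follows that w.o.p.
$$|s_l(g,g')|\le\sqrt m\log^2m.\tag{10}$$
By (b), there are $\mathcal F_k$-measurable numbers $\bar\rho_k\asymp\sqrt m$ such that
$$\rho_k(g)-\bar\rho_k\prec1,\qquad|\bar\rho_k-\bar\rho_j|\le C(k-j)/\sqrt m\quad(j\le k).\tag{11}$$

## Appendix C: The Fine-Scale Law of a Computed Entry

Let $k\ge m^{0.45}$ and let $g,g'$ be fresh. Write $\mathbb E'$ for expectation over $g$ and any auxiliary noise, with everything else fixed. A *label* is a function $Z$ of $g$ with at most $\exp(m^\delta)$ values. It may depend on $\mathcal F_k$ and on other fresh vectors, but not on $g'$.

The idea is that the last $L$ pivot columns smooth the law of $S_k(g,g')$, whatever the earlier rounding errors were. For $m^{2\delta}\le L\le m^{0.45}$, put $j=k-L$, $p_l=P_jh_l/\bar\rho_j$ and
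$$S^\circ(g,g')=S_j(g,g')-\sum_{l=j+1}^k(p_l^Tg)(p_l^Tg'),\qquad S^*=S^\circ+m^{-1/2}\gamma,$$
where $\gamma$ is auxiliary noise.

Fix an even Schwartz function $K$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\xi_0=m^\delta/\sqrt L$ and $K_L(x)=\xi_0K(\xi_0x)$.

**Lemma 8 (Smoothing).** On $\Omega_k$:

(a) Both $S_k-S^\circ$ and $S_k-S^*$ are $\prec L/\sqrt m$.

(b) For a given label $Z$, w.o.p. the difference
$$\mathbb E'F(Z,S^*)-\mathbb E'\big(F(Z,\cdot)*K_L\big)(S^*)$$
is negligible, simultaneously for all $F$ with $|F(\cdot,x)|\le\mathbf 1_{|x|\le m}$.

*Proof:* (a) Clipping is 1-Lipschitz, and each accumulation error is $\prec m^{-1/2}$ by (10). With Lemma 7(a),
$$S_k-S_j=-\sum_{l=j+1}^k(q_l^Tg)(q_l^Tg')+O_\prec(L/\sqrt m).$$
Also,
$$R_{ll}\,q_l=P_jh_l-Q_j\varepsilon_j(h_l)-\sum_{j<i<l}q_ir_i(h_l).$$
With (11), this gives $\|q_l-p_l\|\prec\sqrt{L/m}$. The matrices with columns $q_l$ and $p_l$ thus differ by $\prec L/\sqrt m$ in Frobenius norm, and the first has bounded spectral norm. Hence $\|\sum_l(q_lq_l^T-p_lp_l^T)\|_F\prec L/\sqrt m$, and Hanson–Wright applies.

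(b) We bound an operator norm by a four-cycle average, as for quasirandom graphs [17]. Let $T_\xi$ be the operator on Gaussian $L^2$ with kernel $e^{i\xi S^\circ(g,g')}$. For four fresh vectors,
$$\|T_\xi\|^4\le\mathbb E_{g_1,g_2,g_1',g_2'}\,e^{i\xi(S^\circ(g_1,g_1')-S^\circ(g_2,g_1')-S^\circ(g_1,g_2')+S^\circ(g_2,g_2'))}.$$
Take expectations, integrating first over $h_{j+1},\dots,h_k$. The terms $S_j$ do not involve these columns. Each column contributes the characteristic function of the product of $p_l^T(g_1-g_2)$ and $p_l^T(g_1'-g_2')$.

These two variables are jointly Gaussian, with variances at least $c$ outside an event of probability $e^{-cm}$. Their product has the form $a_1\gamma_1^2-a_2\gamma_2^2$, with independent standard normals $\gamma_i$, $a_i\ge0$ and $a_1+a_2\ge c$. Thus, for $|\xi|\ge\xi_0$,
$$\mathbb E\|T_\xi\|^4\le(1+c\xi^2)^{-L/4}+e^{-cm}\le\exp(-cm^{2\delta}).$$

Let $\nu_z$ be the $\mathbb E'$-law of $S^*$ restricted to $\{Z=z\}$. Its Fourier transform is $e^{-\xi^2/2m}(T_\xi\mathbf 1_{Z=z})(g')$. Plancherel's identity gives
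$$\mathbb E\|\nu_z-\nu_z*K_L\|_{L^2}\le\exp(-cm^{2\delta}).$$
Sum over $z$, and apply the Markov and Cauchy–Schwarz inequalities. ∎

The *cell* of a number is the interval of the grid $m^{-0.6}\mathbb Z$ containing it. All numbers outside $[-m,m]$ form one cell.

**Lemma 9 (Local Gaussian law).** Let $X=\mathrm{fl}(\mathrm{fl}(S_k(g,g'))/\rho)$. Here either $\rho=\rho_k(g')$, or $\rho=\rho_k(g)$ and $\rho$ is part of the label $Z$. Put $V=\|P_k\|_F^2$. Let $\Delta$ be the total variation distance between the $\mathbb E'$-laws of
$$(Z,\text{cell of }X)\qquad\text{and}\qquad(Z,\text{cell of }\gamma\sqrt V/\bar\rho_k),$$
with $\gamma$ independent of $Z$. Then $\mathbb E[\mathbf 1_{\Omega_k}\Delta]\le m^{-0.09}$ for large $m$.

*Proof:* Take $L=\lceil m^{0.3}\rceil$, and note that $V\asymp m$. By the preceding proof, we may replace $\nu_z$ by $\nu_z*K_L$. Since $S^*-g^TP_kg'\prec1$ and $\|K_L'\|_{L^1}\le C\xi_0$, we may then replace $S^*$ by $g^TP_kg'$, at a total $L^1$ cost $\prec m^{-0.15}$.

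We now use the two-copy argument of Diaconis and Freedman [18]. Discard the values of $Z$ with probability below $\exp(-2m^\delta)$, whose total mass is negligible. For any other value, draw $g_1,g_2$ independently given $Z=z$. By Hanson–Wright, outside a set of negligible conditional probability,
$$\|P_kg_1\|^2=V+O(m^{1/2+\delta}),\qquad\|P_k(g_1-g_2)\|^2=2V+O(m^{1/2+\delta}).$$
Expanding the square and integrating over $g'$ gives
$$\mathbb E_{g'}\Big|\mathbb E'\big[e^{i\xi g^TP_kg'}\mid Z=z\big]-e^{-\xi^2V/2}\Big|^2\le C\xi^2m^{1/2+\delta}e^{-c\xi^2m}+\text{negligible}.$$
By Plancherel, the smoothed conditional density is within mean-square $L^2$ distance $Cm^{\delta-1}$ of the $\mathcal N(0,V)$ density. Its expected $L^1$ distance on $|x|\le\sqrt m\log m$ is therefore at most $m^{\delta-1/4}$, and the Gaussian mass outside this window is negligible.

Finally, $X-S^*/\rho\prec m^{-0.7}$, which changes the cell of a Gaussian variable with probability $\prec m^{-0.1}$. Replacing $\rho$ by $\bar\rho_k$ in the Gaussian law costs $\prec m^{-1/2}$ by (11). ∎

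## Appendix D: Errors off the Diagonal

Let $k\ge m^{0.45}$ and let $g,g_a,g_b$ be fresh, with $g$ in the role of the next pivot column. Put $\rho=\rho_k(g)$ and
$$X=\mathrm{fl}\big(\mathrm{fl}(S_k(g,g_a))/\rho\big),\qquad Y=\mathrm{fl}\big(\mathrm{fl}(S_k(g,g_b))/\rho\big).$$
By Lemma 7 and (11), on $\Omega_k$,
$$(X,Y)=(U,U')+O_\prec(m^{-1/2}),\tag{12}$$
where $(U,U')=(g^TP_kg_a,g^TP_kg_b)/\bar\rho_k$. Under $\mathbb E'$, this pair is centered Gaussian, and w.o.p. its covariance lies between $cI$ and $CI$.

Let $\varphi$ be smooth, even and nonincreasing in $|x|$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define the error of one accumulation step and its truncation by
$$f_s(p)=\mathrm{fl}(s+\mathrm{fl}(p))-s-p,\qquad\mathcal E_s=f_s(XY)\,\varphi(X/\log m)\,\varphi(Y/\log m).$$
Let $\mathcal B=\{0\}\cup\{\pm2^e:e\in\mathbb Z\}$. Call $s$ *interior* if its distance from $\mathcal B$ exceeds $\log^3m$.

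**Lemma 10 (Conditional bias).** On $\Omega_k$, simultaneously for all floats $|s|\le\sqrt m\log^2m$:

(a) $\mathbb E'[\mathcal E_sW]\prec m^{-7/12}$ if $|W|\le1$ is a function of a given label not involving $g_a$.

(b) $\mathbb E'\mathcal E_s\prec m^{-1-\kappa}$ if $s$ is interior.

*Proof:* We prove upper bounds. Lower bounds follow by reversing the shifts.

We apply Lemma 8 with $g'=g_a$. The label includes $\rho$, and includes $Y$ when $m^{-1}\le|Y|\le m$. Put $X^*=S^*/\rho$, so that $X-X^*\prec L/m$. Monotonicity of rounding shows that
$$f_s(p)\le\psi(s+p'+2\epsilon)+3\epsilon\quad\text{if }p\text{ and }\mathrm{fl}(p)\text{ are within }\epsilon\text{ of }p'.\tag{13}$$
Integration by parts gives
$$|F*K_L|\le C\xi_0\sup_I\Big|\int_IF\Big|,\tag{14}$$
where $I$ runs over intervals.

(a) We may assume $W\ge0$. By (12), the event $|Y|<m^{-1/12}$ contributes $\prec m^{-1/2-1/12}$. On its complement, take $L=\lceil m^{1/3}\rceil$ and use (13) with $p'=X^*Y$ and $\epsilon=m^{C\delta-2/3}$. Truncate $S^*$ at $\sqrt m\log^2m$. Lemma 8(b), (14) and Lemma 1(a) bound the main term by $\prec L^{-1/2}m^{-1}\rho/|Y|\prec m^{-7/12}$.

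(b) Put $\eta=\mathrm{ulp}(s)\le Cm^{-1/2}\log^2m$. For $|p|\le10\log^2m$, we have $f_s(p)=f(p):=[\mathrm{fl}(p)]_\eta-p$. There are only $O(\log m)$ such functions, so we may fix one. In (13), $\psi(s+\cdot)$ now equals $\psi_\eta$.

The function $f$ is odd, and $p+f(p)$ is a nondecreasing step function. Apart from the two nearest the origin, its jumps are at
$$\vartheta_i=(i+\tfrac12)\eta\pm\tfrac12\mathrm{ulp}\big((i+\tfrac12)\eta\big),\tag{15}$$
with signs alternating in $i$, and each has height $\eta$. Cancellation within each binade gives
$$\sup_I\Big|\int_I(f-\psi_\eta)\Big|\le C\eta u\log^2m\tag{16}$$
for intervals in this range of $p$.

By dyadic telescoping, the cutoff in $\mathcal E_s$ is a sum of $O(\log m)$ nonnegative terms of three kinds, up to exchange of $X$ and $Y$.

*1) The core* is $\varphi(X/\lambda)\varphi(Y/\lambda)$, with $\lambda\asymp m^{-1/5}$.

Replacing $(X,Y)$ by $(U,U')$ in the cutoff costs $\prec\lambda/m$. Apply (13) with $p'=UU'$ and $\epsilon=\lambda m^{C\delta-1/2}$. Replacing the Gaussian density by its value at zero costs $\prec m^{-1/2}\lambda^4$.

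The weighted law of $p'$ is now symmetric. It is dominated by a measure of mass $C\lambda^2$ to which Lemma 1(b) applies. Almost everywhere,
$$\psi_\eta(p+2\epsilon)+\psi_\eta(-p+2\epsilon)\le[p+2\epsilon]_\eta-[p-2\epsilon]_\eta.$$
The core therefore contributes $\prec\epsilon\lambda^2\prec m^{-1.1}$.

*2) A strip* is $\varphi(X/\lambda')W(Y)$, where $0\le W\le1$ is supported on $|Y|\asymp\lambda$. Here $cm^{-1/5}\le\lambda\le\log m$ and $\lambda'\asymp\min(\lambda,m^{-\kappa})$.

By (12), the support has probability $\prec\lambda\lambda'$. Take $L=\lceil m^{4\delta}/\lambda^2\rceil$. Replacing $X$ by $X^*$ in the cutoff costs $\prec m^{-3/2}/\lambda$. Applying (13) with $p'=X^*Y$ and $\epsilon=m^{C\delta-1}/\lambda$ costs $\prec\lambda'/m$.

It remains to consider $\varphi(x/(\rho\lambda'))\,\psi_\eta(xY/\rho+2\epsilon)$ at $x=S^*$. The Fourier series of the second factor has only frequencies of modulus at least $c\lambda/\log^2m$. The transform of the first factor decays rapidly beyond $1/(\rho\lambda')\le Cm^{-0.3}$. Since $\xi_0\le\lambda m^{-\delta}$, the convolution with $K_L$ is negligible. By Lemma 8(b), the strip contributes $\prec m^{-1-\kappa}$.

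*3) The bulk* is $W(X)W(Y)$, where $W(x)=\varphi(x/\log m)-\varphi(x/\lambda)$ and $\lambda\asymp m^{-\kappa}$.

Take $L=\lceil m^{4\kappa}\rceil$ and $b=m^{-1-\kappa}$, and put $f_+(p)=b^{-1}\int_b^{2b}f(p+y)\,dy$. Let $U_1,U_2$ be independent auxiliary variables, uniform on $[-b',b']$, where $b'=b/\log^2m$. Put
$$\tilde Y=Y+U_2,\qquad X_\tau=X^*+\tau(X-X^*)+U_1.$$
Monotonicity of $p+f(p)$ gives $f(XY)\le3b+f_+(X_1\tilde Y)$, and hence
$$f(XY)\le3b+f_+(X_0\tilde Y)+\int_0^1(X-X^*)\,\tilde Yf_+'(X_\tau\tilde Y)\,d\tau.\tag{17}$$

In the second term, replace $W(X)$ by $W(X^*)$, at a cost $\prec m^{5\kappa-3/2}$, and apply Lemma 8(b). The part coming from $\psi_\eta$ is negligible, as for a strip. By (14) and (16), the rest is $\prec\xi_0\eta u\rho/\lambda\prec m^{-1-\kappa}$.

For the third term we need two estimates.

*An operator bound.* We claim that the kernel $f_+'(xy)$ on $L^2(\lambda/2\le|x|\le3\log m)$ has norm $\prec m^{2\kappa-1/20}$. Separate the signs and pass to logarithmic variables, in which the kernel depends only on the sum of its arguments. By Plancherel, it suffices, up to a factor $C\log m$, to bound
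$$\sup_\xi\Big|\int_{\lambda^2/4}^{9\log^2m}f_+'(\pm p)\,p^{i\xi-1}dp\Big|,\qquad f_+'=-1+\frac\eta b\sum_i\mathbf 1_{[\vartheta_i-2b,\,\vartheta_i-b]}.$$

- For $|\xi|\le m^{0.3}$, integration by parts gives $\prec m^{2\kappa-0.2}$.
- For $|\xi|\ge m^{1.2}$, the integral of $p^{i\xi-1}$ over any interval is at most $2/|\xi|$. The total is $\prec1/(b|\xi|)\le m^{\kappa-0.2}$.
- In between, the constant $-1$ contributes $O(1/|\xi|)$. The rest is an average of sums $\eta\sum_i|\vartheta_i-y|^{\mathrm i\xi-1}$. By (15), the points form two arithmetic progressions of difference $2\eta$ in each binade. Lemma 4 applies with $N\ge c\lambda^2/\eta$. Partial summation bounds each progression by $C(N^{-1/2}|\xi|^{1/6}+|\xi|^{-1/6})\prec m^{\kappa-1/20}$.

This proves the claim.

*A collision bound.* Call $(g,g_a)$, with its noise $\gamma$, *regular* if
$$|S_k-S^\circ|+|S^*-S^\circ|\le m^{C\delta}L/\sqrt m,\qquad|S^\circ-g^TP_jg_a|\le m^{C\delta}L.$$
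This holds w.o.p. on $\Omega_k$. Fix an even integer $q$, and take fresh $g_1,\dots,g_q,g_a,g_a'$. We claim that the event that all pairs $(g_i,g_a)$ and $(g_i,g_a')$ are regular and
$$|S^\circ(g_i,g_a)-S^\circ(g_i,g_a')|\le m^{C\delta}L/\sqrt m\qquad(i\le q)\tag{18}$$
has probability at most $C_q(m^{C\delta}L^2/m)^q$.

Put $g''=g_a-g_a'$. The event forces $|g_i^TP_jg''|\le m^{C\delta}L$ for all $i$. This condition does not involve $h_{j+1},\dots,h_k$, and has probability at most $C_q(m^{C\delta}L/\sqrt m)^q$.

Next, condition on everything except those $L$ columns, and also on the numbers $p_l^Tg''$. The vector $(\sum_l(p_l^Tg_i)(p_l^Tg''))_{i\le q}$ is then Gaussian. W.o.p. its covariance is at least $cI$, because $\sum_l(p_l^Tg'')^2\ge1$ and the Gram matrix of $P_jg_1,\dots,P_jg_q,P_jg''$ is at least $cmI$. So (18) costs a second factor $C_q(m^{C\delta}L/\sqrt m)^q$, proving the claim.

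*Conclusion for the bulk.* Irregular pairs contribute negligibly. Let $\beta_\tau$ be the $\mathbb E'$-mean of $W(X)W(Y)$ times the integrand in (17), restricted to regular $(g,g_a)$ and $(g,g_b)$. Expand $\beta_\tau^q$ using $q$ independent copies $g_i$ of $g$.

Given $\mathcal F_k$ and these copies, the variables attached to $g_a$ are independent of those attached to $g_b$. Therefore
$$\mathbb E\beta_\tau^q=\mathbb E\iint\prod_{i\le q}f_+'(x_iy_i)\,\pi_a(x)\,\pi_b(y)\,dx\,dy.$$
Here $\pi_a$ is the joint density of the $q$ copies of $X_\tau$, weighted by the copies of $W(X)(X-X^*)$ and the regularity indicators. The density $\pi_b$ is defined in the same way from $\tilde Y$ and $W(Y)\tilde Y$.

Because of the uniform noise, $\|\pi_a\|_{L^2}^2$ is at most $(m^{C\delta}L/m)^{2q}(2b')^{-q}$ times the conditional probability of a regular collision (18). The same holds for $\pi_b$, with $3\log m$ in place of $m^{C\delta}L/m$. The operator bound tensorizes, so Cauchy–Schwarz gives
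$$(\mathbb E\beta_\tau^q)^{1/q}\le C_q\,m^{C\delta}\,m^{2\kappa-1/20}\,\frac Lm\,\frac{L^2}{mb'}\le C_q\,m^{C\delta-1-5\kappa}.$$
Since $q$ is arbitrary, the Minkowski and Markov inequalities give $\int_0^1\beta_\tau\,d\tau\prec m^{-1-\kappa}$. ∎

For a pair $(g,g')$, let $\mathcal E_{k+1}(g,g')$ be the error in passing from $s_k$ to $s_{k+1}$, truncated as above. Set it to zero if $\Omega_k$ or the bound (10) for $s_k$ fails. For fresh vectors, it equals the true error w.o.p. on $\Omega_k$. Let $E$ be the symmetric matrix with zero diagonal and
$$E_{ab}=\sum_{i<\min(a,b)}\mathcal E_i(h_a,h_b).$$

**Lemma 11.** W.o.p. $\max|E_{ab}|\le\log^5m$, and $\|E\|=o_P(m)$. The same bounds hold for the off-diagonal part of $\hat A-H^TH$.

*Proof:* Take $g,g'$ standard Gaussian and independent of $H$. Reveal them first, and then reveal $h_1,h_2,\dots$ in order. Stop when $|\sum_i\mathcal E_i|$ first exceeds $m^\delta$.

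*Steps that are not interior.* At such a step before stopping, and on $\Omega_k$, Lemma 7(a) places $g^TQ_kQ_k^Tg'$ in a fixed set of Lebesgue measure at most $m^{C\delta}$.

Condition on $H$ and $g'$, and let $\nu$ be the last index for which $\Omega_\nu$ holds. Write $Q_\nu^Tg$ as a constant multiple of a standard Gaussian vector plus an independent vector, and condition on the latter. The process $g^TQ_kQ_k^Tg'$ then has independent Gaussian increments, with variances $c(q_k^Tg')^2$.

W.o.p. these variances sum to at least $c|I|$ on every interval with $|I|\ge\log^2m$. From any state, the expected number of future visits to the set is thus at most $m^{C\delta}\sqrt m$. By the Markov property, the probability of exceeding $2i$ times this bound decays geometrically in $i$. So there are $\prec\sqrt m$ such steps.

*Entries.* Separate the first $m^{0.45}$ steps, the steps that are not interior, and the rest. By Lemma 10, the absolute conditional means of the $\mathcal E_i$ before stopping have sum
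$$\prec m^{0.45-1/2}+m^{1/2-7/12}+m^{-\kappa}\prec m^{-\kappa}.\tag{19}$$
The increments are at most $Cm^{-1/2}\log^2m$, so Azuma bounds the martingale part by $\log^4m$ w.o.p. Hence the process is w.o.p. never stopped, and the entry bound follows.

*Norm.* In $\mathbb E\,\mathrm{tr}E^4$, terms with a repeated index contribute at most $m^{3+C\delta}$. For distinct $a,b,a',b'$, reveal these four columns first. Expand $E_{ab}E_{ba'}E_{a'b'}E_{b'a}$ step by step as the other columns are revealed.

- The first $m^{0.45}$ steps and the four steps $a,b,a',b'$ contribute $\prec m^{-0.05}$.
- Terms with one increment contribute $\prec m^{-\kappa}$ in expectation, by (19).
- For two increments in the same step, one involves a column that the other does not. Round the other increment to the grid $m^{-2}\mathbb Z$ and use it as a label. By Lemma 10(a), these terms contribute $\prec m\cdot m^{-1/2}m^{-7/12}$.
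- Terms with three or four increments contribute $\prec m^{-1/2}$.

Thus $\mathbb E\,\mathrm{tr}E^4\le m^{4-\kappa+C\delta}$, and $\|E\|=o_P(m)$.

*The Gram matrix.* Rounding $H$ changes $H^TH$ by $O(1)$ entrywise and by $O(\sqrt m)$ in norm. For the accumulation errors, reveal the rows of $H$ in order. Now $X,Y$ are roundings of independent standard normal variables.

The mean in Lemma 10(b) is then zero, because $f$ is odd. Lemma 10(a) follows from (13), Lemma 1(a) and integration by parts against the Gaussian density. The argument above applies with the coordinate vectors in place of the $q_k$. ∎

## Appendix E: Proofs of Theorems 1 and 2

**Theorem 1.** Lemma 11 handles the off-diagonal part. Lemma 7(b) handles the diagonal, since $\Lambda_1^{(m)}(1)\to G$ by Lemma 1(d) and $\max_j|\|h_j\|^2/m-1|\to0$ in probability. These parts of the lemmas do not involve the factorization, so they hold for every $\alpha\in(0,1)$. ∎

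**Theorem 2(a).** Work on an event of probability tending to one on which Lemmas 6, 7 and 11 hold for all relevant columns. Put
$$N_k=R_k^TR_k/m,\qquad\Delta_k=\|N_k-M_k\|,\qquad\bar\Delta_k=\frac1m\sum_{l\le k}\Delta_l.$$
Suppose that $\Delta_l\le c_1$ for all $l\le k$, where $c_1$ is a small constant. Then $\Omega_k$ holds. For $l\le k$,
$$\|q_l\|^2=\frac{\|H_lN_l^{-1}e_l\|^2}{m\,(N_l^{-1})_{ll}}=v(l/m)+O(\Delta_l)+o(1)$$
by Lemma 6 and (4). Lemmas 7(b) and 1(d) now show that, for $j\le k+1$ and up to errors $O(\bar\Delta_k)+o(1)$,
$$\frac{A(h_j,h_j)-s_{j-1}(h_j,h_j)}m=w(j/m)+d_j,\qquad\frac1m\sum_{l<j}R_{lj}^2=1-w(j/m).$$
So the pivot guard is inactive, and the diagonal of $N_{k+1}-M_{k+1}$ is $O(\bar\Delta_k)+o(1)$. The other guard is inactive by the entry bounds of Lemma 11.

Off the diagonal, $R_{k+1}^TR_{k+1}-H_{k+1}^TH_{k+1}$ consists of leading blocks of the two matrices in Lemma 11, together with the final subtraction and division errors. The latter are at most $3uR_{aa}|R_{ab}|$ and have Frobenius norm $O(\sqrt m)$. Hence, uniformly in $k$,
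$$\Delta_{k+1}\le o(1)+C\bar\Delta_k.$$
Gronwall's inequality closes the induction and gives $\max_k\Delta_k=o(1)$. No guard is active, so $R=\hat R$. ∎

**Theorem 2(b).** Fix $\mu>0$ with $\mu<\alpha-\alpha_*$ and $40\theta\mu<1$. Fix $\tau<\alpha_*$, and put $k=\lfloor\tau m\rfloor$, $N=\lfloor\mu m\rfloor$ and $J=\{k+1,\dots,k+N\}$. The preceding analysis applies to the first $k$ pivots, and the columns of $H_J$ are fresh at stage $k$.

Let $\Sigma$ be the matrix of computed sums $s_k(h_a,h_b)$ for $a,b\in J$, and let $V=H_J^TQ_kQ_k^TH_J$. The entries of $\Sigma-V$ are $\prec1$ off the diagonal and at most $2m$ in modulus on it. With probability tending to one, therefore,
$$\|\Sigma-V\|_F+\|\hat A_{JJ}\|_F\le C_1m^{3/2},\tag{20}$$
where $C_1$ is absolute.

Suppose that the factorization completes step $k+N$, and put $T=\hat R_{JJ}^T\hat R_{JJ}$. Step $i\in J$ adds the outer product of row $i$ of $\hat R_{JJ}$ to the running sums. We regard entry $(a,b)$ as ending at $\hat a_{ab}$ in step $\min(a,b)$.

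By (3), each step has entrywise error at most $4u$ times the sum of the moduli of the running value and the increment. The sum $\mathcal D$ of the Frobenius norms of these errors thus satisfies
$$\mathcal D\le4uN\big(\|\Sigma\|_F+2\|T\|_F+\mathcal D\big).$$
Since $4uN\le1/10$,
$$\|\Sigma+T-\hat A_{JJ}\|_F\le\tfrac19\big(\|\Sigma\|_F+2\|T\|_F\big).$$
Both $V$ and $T$ are positive semidefinite, so their Frobenius norms are at most $\|V+T\|_F$. With (20), we obtain $\|V\|_F\le2C_1m^{3/2}$.

On the other hand, part (a) gives $\|P_k-\Pi_k\|=o_P(1)$. By Lemma 6,
$$\mathbb E\big[\|V\|_F^2\mid\mathcal F_k\big]\ge N(N-1)\|I-P_k\|_F^2\ge\mu^2m^3\big(\omega(\tau)-1-o_P(1)\big).$$
The quantity $\|V\|_F^{1/2}$ is the Schatten 4-norm of $Q_k^TH_J$. It is Lipschitz in $H_J$ with a bounded constant, so its fluctuations are $O_P(1)$.

By Lemma 5, we can choose $\tau$ with $\mu^2(\omega(\tau)-1)>4C_1^2$. The two bounds on $\|V\|_F$ are then incompatible. So breakdown occurs by step $(\alpha_*+\mu)m$ with probability tending to one. Part (a) excludes breakdown before $(\alpha_*-\mu)m$, and $\mu$ is arbitrarily small. ∎

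## Appendix F: Proof of Theorem 3

Put $N=\lceil m^{\delta/2}\rceil$. For $y\in[-2m^\delta,2m^\delta]^N$, a *run* is a maximal interval of indices on which $|y_j|<m^{-0.3}$. Let $\ell(y)$ be the greatest length of a run.

Call $a\in\mathbb R^N$ *good for $y$* if the following holds. For every float $|s|\le2\sqrt m\log m$, and all float vectors $a',y'$ within $m^{-0.6}$ of $a,y$ entrywise, the sequential evaluation of $s+\sum_ja_j'y_j'$ has error at most
$$m^{-1/2}\log^2m\,\big(N^{2/3}+\ell(y)\big).$$

**Lemma 12.** A vector of independent centered Gaussian variables with variances in $[c,C]$ is good for any fixed $y$ with probability at least $1-1/m$, for large $m$.

*Proof:* We may ignore the negligible event that some $|a_j|>\log m$. The case $|s|<1$ is covered by the worst-case bound. There are at most $m^5$ other values of $s$, so fix one.

With $\epsilon=m^{2\delta-0.6}$, monotonicity places every evaluation between the two chains
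$$s_0^\pm=s,\qquad s_j^\pm=\mathrm{fl}(s_{j-1}^\pm+a_jy_j\pm\epsilon).$$
Each rounding error in a chain is at most $Cm^{-1/2}\log m$. Its conditional mean is $\prec m^{-0.55}$ in two cases.

- If $|y_j|\ge m^{-0.45}$, use Lemma 1(a) and integration by parts.
- If $|y_j|<m^{-0.45}$ and $s_{j-1}^\pm$ is farther than $m^{-0.44}$ from $\mathcal B$, use symmetry and Lemma 1(b).

Call the other steps *critical*. They lie in runs. Consider a run that does not start at index $1$, and condition on the past before the step preceding it. Each state in the run is within $m^{-0.44}$ of a Gaussian variable with standard deviation at least $cm^{-0.3}$. So the run contains a critical step with conditional probability at most $CNm^{-0.14}\log m\le m^{-0.1}$.

The probability that $100$ such runs contain critical steps is at most $N^{100}m^{-10}\le m^{-9}$. Otherwise there are at most $100\,\ell(y)$ critical steps. Azuma's inequality and a union bound over $s$ finish the proof. ∎

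**The three remaining computations.** Each accumulates a product $B\hat y$, with a common summation order for all rows. The matrix $B$ is $\mathrm{fl}(H)^T$, the strict lower triangle of $\hat R^T$, or the strict upper triangle of $\hat R$. We work on the event of Theorem 2(a), where $\|B\|\le C\sqrt m$ and the entries of $B$ are at most $\log m$.

Let $y^\circ$ be the value that $\hat y$ would have if all operations other than the computation of $\hat R$ were exact. In the first two computations, divide the vectors by a power of two comparable to $\sqrt m$. This commutes with rounding.

Given $H$, the vector $y^\circ$ is then a linear image of $(x,\zeta)$ under a matrix of bounded norm. Its Gaussian part has covariance at least $cI$. Hence w.o.p. $\|y^\circ\|\le C\sqrt m$, all partial sums of $By^\circ$ are at most $\sqrt m\log m$ in modulus, and
$$\|y_I^\circ\|^2\ge c|I|\quad\text{for all intervals with }|I|\ge\log^2m.\tag{21}$$

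**Most rows are good for every vector.** Split the summation range into blocks $J$ of length $N$. Set aside an incomplete last block and the blocks meeting the first $m^{0.45}+1$ positions. In the other blocks, also set aside the rows with index at most $m^{0.45}+1$ and the rows whose diagonal position lies in $J$.

Each remaining row segment $B_{iJ}$ in the nonzero part of $B$ has a vector of cells. We claim that its conditional law, given the earlier rows, is within expected total variation distance $Nm^{-0.09}$ of the cells of a vector as in Lemma 12.

- For $\mathrm{fl}(H)^T$, this is immediate.
- For $\hat R^T$, condition on $\mathcal F_{\max J}$, so that the segments are i.i.d. Apply Lemma 9 successively, with $g'$ the pivot column and the earlier cells as the label.
- For $\hat R$, reveal the columns in $J$ first and then the pivot columns in order. Apply Lemma 9 successively, with $g$ the pivot column and with $\rho$ and the earlier cells as the label.

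Call a row *bad for $y$* if its product of cells contains no good point, or if it was set aside. Only $\exp(CN\log m)$ vectors $y$ lie on the grid $m^{-0.6}\mathbb Z^N$ in the allowed range. Azuma's inequality with deviation $m^{2/3}$ therefore applies to all of them at once.

It follows that the maximum $b_J$ of the number of bad rows over these $y$ has expectation at most $m^{0.92}$. With probability tending to one,
$$\sum_JNm^{-1/2}\log^2m\,\sqrt{b_J}\le m^{0.97}.\tag{22}$$

**Propagation of errors.** Consider the vector of differences between the computed partial sums and the exact partial sums of $B\hat y$. Let $m\epsilon_J$ be its largest norm up to the end of block $J$. We show by induction that $\epsilon_J=O(m^{-c})$ for some $c>0$, assuming that the input from the previous computation has relative error $O(m^{-c})$.

In a substitution, the rows of the unknowns already computed are complete. The corresponding triangular block has an inverse of norm at most $C/\sqrt m$. On these unknowns, therefore,
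$$\|\hat y-y^\circ\|\le C\sqrt m\,(\epsilon_{J-1}+m^{-c}).\tag{23}$$
For the first computation, (23) is immediate. The vector of computed partial sums is thus within $Cm(\epsilon_{J-1}+m^{-c})$ of that for $y^\circ$.

One step changes the error vector by $O(1)$ in norm, so these bounds persist through block $J$. There are four contributions to the error.

1. Blocks that were set aside, or that contain some $|\hat y_j|>m^\delta$, cost $O(N)$ each. There are $O(m^{1-2\delta})$ of them.
2. In a row whose running sum exceeds $2\sqrt m\log m$ at the start of the block, that sum is at most twice its distance from the sum for $y^\circ$. These rows cost at most $CN(\epsilon_{J-1}+m^{-c})$ in norm.
3. The other rows that are bad for the grid point nearest $\hat y_J$ cost at most $m^{0.97}$ in total, by (22).
4. The remaining rows cost at most $\log^2m\,(N^{2/3}+\ell_J)$, where $\ell_J$ is the longest run of that grid point.

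By (21), the sum of the $\ell_J$ so far is at most $(m/N)\log^2m+C\|\hat y-y^\circ\|^2$. Altogether, for a small enough $c>0$,
$$\epsilon_J\le Cm^{-c}+C\log^2m\,(\epsilon_{J-1}+m^{-c})^2+\frac{CN}m\sum_{J'<J}\epsilon_{J'}.$$
Gronwall's inequality closes the induction. Applying this to the three computations in turn gives
$$\|\hat x-(\hat R^T\hat R)^{-1}H^Tz\|=o_P(\sqrt m),$$
and Theorem 2(a) yields (6).

**The limiting law.** Write $M=M_n$, $\Pi=\Pi_n$ and $z=x_jh_j+z^{(j)}$. By (9), entry $j$ of $M^{-1}H^Tz/m$ is
$$(M^{-1})_{jj}\Big(x_j\,\frac{h_j^T\Pi^{(j)}h_j}m+\frac{h_j^T\Pi^{(j)}z^{(j)}}m\Big).$$
By Lemma 6, the prefactor is $1/(w+d_j)+o_P(1)$, and the first fraction is $w+o_P(1)$.

Given everything except $h_j$, the second fraction is centered Gaussian with variance $\|\Pi^{(j)}z^{(j)}\|^2/m^2$. This quadratic form in $(x,\zeta)$ concentrates around its mean. Since $\Pi H=HM^{-1}D$, Lemma 6 gives
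$$\frac{\|\Pi^{(j)}z^{(j)}\|^2}{m^2}=\frac{\|\Pi H\|_F^2+\sigma^2m\,\mathrm{tr}\,\Pi^2}{m^2}+o_P(1)=\omega\Big(\sigma^2+\int_0^\alpha\frac{d(y)^2\,dy}{(w+d(y))^2}\Big)+o_P(1).$$
The limit equals $w^2/\mathrm{SINR}$. By (6), a uniformly chosen entry of $\hat x$ has the same limiting law. The gains $w/(w+d_j)$ are positive, so the bit error rate follows. ∎

## References

[1] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

[2] Y. Fang, L. Chen, Y. Chen, and H. Yin, "Finite-precision arithmetic transceiver for massive MIMO systems," arXiv:2401.13442.

[3] N. J. Higham and T. Mary, "A new approach to probabilistic rounding error analysis," *SIAM J. Sci. Comput.*, vol. 41, 2019.

[4] N. J. Higham and T. Mary, "Sharper probabilistic backward error analysis for basic linear algebra kernels with random data," *SIAM J. Sci. Comput.*, vol. 42, 2020.

[5] A. Osinsky, R. Bychkov, M. Trefilov, V. Lyashev, and A. Ivanov, "Probabilistic examination of least squares error in low-bitwidth Cholesky decomposition," arXiv:2404.05082.

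[6] J. A. Tropp, "Applied random matrix theory," arXiv:2604.27119.

[7] P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, and S. Seal, "A second-moment theory for floating-point reduction trees," arXiv:2607.18758.

[8] Y. Fang and L. Chen, "Statistical rounding error analysis for random matrix computations," arXiv:2405.07537.

[9] V. V. Voevodin, "The asymptotic distribution of round-off errors in linear transformations," *USSR Comput. Math. Math. Phys.*, vol. 7, 1967.

[10] B. Widrow and I. Kollár, *Quantization Noise*. Cambridge Univ. Press, 2008.

[11] G. Constantinides, F. Dahlqvist, Z. Rakamarić, and R. Salvia, "Rigorous roundoff error analysis of probabilistic floating-point computations," in *Proc. CAV*, 2021.

[12] M. Mikaitis and W. Woolfenden, "Analysis and detection of stagnation in floating-point summation," arXiv:2610.10819.

[13] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, 2015; arXiv:1306.2410.

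[14] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.

[15] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford Univ. Press, 1986.

[16] A. M. Tulino and S. Verdú, *Random Matrix Theory and Wireless Communications*. Now Publishers, 2004.

[17] F. R. K. Chung, R. L. Graham, and R. M. Wilson, "Quasi-random graphs," *Combinatorica*, vol. 9, 1989.

[18] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, vol. 12, 1984.
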